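\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\vq}{v_{\mathtt{q}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SYM}{\mathrm{SYM}}
\newcommand{\LIN}{\mathrm{LIN}}
\newcommand{\FPT}{\mathrm{FPT}}
\newcommand{\SPA}{\mathrm{SPA}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}
\title{When Is Full Pass-Through Asymptotically Optimal\\ among All Auctions and Contracts?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an auction in which $n$ bidders, with i.i.d.\ types on a bounded interval, simultaneously choose among finitely many hidden and costly actions that determine quality. The auctioneer values quality and can reward the winner for it. Bu et al.\ (2026) showed that \emph{full pass-through}, which hands the whole quality value to the winner, is the best linear contract for the symmetric equilibrium of a standard auction as $n\to\infty$. We compare full pass-through with all mechanisms, including asymmetric auctions with nonlinear, personalized and bid-dependent contracts. The quality value may also be nonlinear.

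With two actions, full pass-through attached to a suitable asymmetric auction is asymptotically optimal among all mechanisms, with no regularity assumption on the types. This is sharp: in an instance with three actions, every mechanism with linear contracts loses a constant amount for every $n$.

For any number of actions, the second-price auction with full pass-through is asymptotically optimal among symmetric mechanisms. We give an explicit condition under which it is asymptotically optimal among all mechanisms. The condition is also necessary if the hazard rate is monotone or no action's quality distribution is a mixture of the others. For two actions it has a closed form and is always necessary and sufficient.
\end{abstract}

\section{Introduction}
An auctioneer has one slot to sell and cares about how well the buyer will use it. Before bidding, each bidder privately decides how much to invest in quality, and this cost is lost if she does not win. The auctioneer never sees the investment. He does see the quality that the winner delivers, and he can promise a reward that depends on it. Advertising is the leading example: ads are designed before they compete for display, and the platform gains when the displayed ad is good.

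\citet{bu} introduced this model. They take the auctioneer's value for quality $q$ to be $\omega q$ and attach a linear contract $T(q)=tq$ to a second-price auction. Their main result (Theorem~3.7 there for two actions, and Theorem~B.3 for more) is that $t=\omega$ maximizes the revenue of the symmetric equilibrium as the number of bidders grows. They extend this by revenue equivalence to symmetric increasing equilibria of other auctions in which the highest bid wins.

That result optimizes one parameter, but the auctioneer has many other instruments. He can use a nonlinear reward, let the reward depend on the bids, or set reserve prices. He can also treat identical bidders differently, which matters here because symmetric competition duplicates investments. Bu et al.\ leave open the joint design of the auction and the contract, the case of a nonlinear quality value, and the optimality of linear contracts. We study these problems for large markets, through three questions.
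\begin{enumerate}
\item Is full pass-through still the right contract when the auction and the contract are both unrestricted?
\item When is the ordinary second-price auction with full pass-through already optimal?
\item Can the restriction to linear contracts cost revenue in a large market?
\end{enumerate}

\subsection{Our Results}
We keep the timing of \citet{bu}, so that no bidder learns anything about the other types before she invests. Types are i.i.d.\ with a positive density on $[0,B]$. The quality value is any bounded, nonnegative, nondecreasing function $\Omega$, and full pass-through is the contract $T=\Omega$. The auctioneer selects the equilibrium.

The answer to the first question is yes when there are two actions (Theorem~\ref{thm:two}). The single contract $T=\Omega$, offered to everybody in a suitable asymmetric auction, earns within $o(1)$ of the best mechanism of any kind. The loss is $O(1/n)$ if the density is bounded away from zero near $B$.

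For the second question we allow any number of actions. The second-price auction with full pass-through is always asymptotically optimal among symmetric mechanisms with arbitrary contracts (Theorem~\ref{thm:sym}). For regular distributions with density bounded away from zero near $B$, its loss is $O(1/n^2)$, and this order is tight. Theorem~\ref{thm:criterion} then gives a finite-dimensional condition under which it is asymptotically optimal among \emph{all} mechanisms. The condition is necessary as well if the hazard rate is monotone or no quality distribution is a mixture of the others.

For example, take two actions, uniform types on $[0,1]$ and $\Omega(q)=\omega q$, and suppose that high types invest under full pass-through. Let $\mu_j$ be the expected quality and $\theta\nu_j$ the expected value of type $\theta$ under action $j$. The second-price auction with full pass-through is then asymptotically optimal among all mechanisms if and only if
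\[
\omega(\mu_2-\mu_1)\le \nu_1+\nu_2 .
\]

The answer to the third question is yes as soon as there are three actions (Theorem~\ref{thm:three}). We give an instance in which linear contracts lose a constant for every $n$, even if their slopes are personalized and depend on the bids. So the restriction to two actions in the first result cannot be removed.

\subsection{Related Work}
\paragraph{Auctions with contracts.}
The closest work is \citet{bu}. We take from it the model, the symmetric equilibrium for linear contracts, and the integral formula for its limiting revenue. \citet{lt} and \citet{mm} auction incentive contracts when effort is exerted after winning; \citet{wwx} give a recent extension. The idea of weakening a reward by the inverse hazard rate, used in Proposition~\ref{prop:tight}, comes from that literature.

\paragraph{Sunk investments and asymmetric mechanisms.}
It is known that sunk costs can make asymmetric mechanisms optimal for identical bidders. \citet{cy} show this for participation costs and reduce the design problem to a choice of cutoffs, as we also do for two actions. \citet{bls} add royalties. \citet{gmsz} find the optimal symmetric auction with hidden investments and give a sufficient condition for it to be optimal overall. Their model has no quality-contingent rewards.

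\citet{aks24} study procurement with contractible quality. They derive the optimal symmetric mechanism and, in a class of two-firm problems, the optimal asymmetric one. Our virtual surplus relaxation and our rearrangement bound for symmetric mechanisms follow their approach and that of \citet{gmsz}. \citet{aks26} solve problems with any number of bidders when revenue is a smooth and regular function of the interim winning probabilities. With finitely many actions that function is not smooth.

Our condition is exact and concerns the large market. It cannot be recovered from conditions for exact optimality of symmetric mechanisms, since it holds in instances where every symmetric mechanism is strictly suboptimal for all large $n$ (Appendix~\ref{app:finite}).

\paragraph{Contract theory and discrete convexity.}
Implementing an action by separating its outcome distribution from mixtures of the others goes back to \citet{hk}. Our three-action instance uses the known fact that a linear contract may be unable to induce an intermediate action \citep{drt}. The additional work is to show that competition cannot repair the loss. Lemma~\ref{lem:exchange} is in the spirit of the exchange property of laminar concave functions \citep{murota}, and we prove it directly.

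\subsection{Structure of This Paper}
Sect.~\ref{sec:prelim} gives the model and the standard tools. Sect.~\ref{sec:two} treats two actions, Sect.~\ref{sec:spa} the second-price auction, and Sect.~\ref{sec:three} the three-action instance. Sect.~\ref{sec:conclusion} concludes. The remaining proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}
Bidders are indexed by superscripts and actions by subscripts. We write $x^+=\max\{x,0\}$. In asymptotic statements, all parameters except $n$ are fixed.

\paragraph{Bidders.}
There are $n\ge2$ risk-neutral bidders. Their types are i.i.d.\ on $[0,B]$, with distribution function $D$ and positive density $d$. Action $j\in\{1,\dots,m\}$, where $m\ge 2$, costs $c_j$ and yields a quality distribution $\mathbf s_j$ on a bounded set $Q\subseteq\mathbb R_{\ge0}$. These distributions are distinct and increase in $j$ in first-order stochastic dominance. We measure costs and utilities relative to taking action $1$ and staying out, so $0=c_1<\dots<c_m$.

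A winner of type $\theta$ with quality $q$ has value $\theta\vq(q)$, where $\vq$ is positive, bounded and strictly increasing. The auctioneer then gains $\Omega(q)$, where $\Omega$ is nonnegative, bounded and nondecreasing. Let $\mu_j$, $\nu_j$ and $w_j$ be the expectations of $q$, $\vq(q)$ and $\Omega(q)$ under $\mathbf s_j$. Then $\nu_j$ is strictly increasing in $j$ and $w_j$ is nondecreasing. Put
\[
g_j=B\nu_j+w_j,\qquad G_k=g_{k+1}-g_k>0,\qquad \delta_k=c_{k+1}-c_k>0 .
\]
When $m=2$ we write $G=G_1$, $c=c_2$, $\Delta\nu=\nu_2-\nu_1$ and $\Delta w=w_2-w_1$.

\paragraph{Mechanisms and contracts.}
The auctioneer draws a random seed, independent of the types, and may show each bidder a private signal of it. Each bidder then chooses an action and a message, knowing only her type and signal. The seed and the messages determine at most one winner, whose quality is then realized. Net payments are arbitrary functions of the seed, the messages and this quality.

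A mechanism always comes with a Bayes Nash equilibrium, possibly mixed, in which every type has nonnegative interim utility. All functions are measurable, and expected payments are finite for every message and action. The revenue $\Rev$ is the expected sum of the net payments and the auctioneer's quality value.

\paragraph{Benchmarks.}
Let $\OPT_n$ be the supremum of the revenue over all mechanisms. We also use the suprema over three subclasses.
\begin{itemize}
\item $\FPT_n$: there are no signals, losers pay nothing, and the winner pays a nonnegative price determined by the messages and receives $T(q)=\Omega(q)$.
\item $\SYM_n$: the type--action pairs $(\theta^{(i)},a^{(i)})$ are i.i.d. We call these mechanisms \emph{symmetric}. They include every symmetric equilibrium of a mechanism without signals.
\item $\LIN_n$: every net payment is affine in $q$, with coefficients that may depend on the bidder, the seed and the messages.
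\end{itemize}

\subsection{Virtual Surplus and Implementation}
The tools in this subsection adapt standard arguments \citep{myerson,br,gmsz}.

The \emph{quantile} of type $\theta$ is $u=1-D(\theta)$, and $\vartheta(u)=D^{-1}(1-u)$ is the type at quantile $u$. Let $\rho(u)=u\vartheta(u)$, let $\bar\rho$ be its least concave majorant on $[0,1]$, and let $\psi$ be the right derivative of $\bar\rho$. This is the ironed virtual value. It is nonincreasing, right-continuous and integrable on $[0,1)$. Allocation rules defined through $\psi$ never serve the null type $\theta=0$.

Let $\varphi(\theta)=\theta-(1-D(\theta))/d(\theta)$. Fubini's theorem gives $\E[\theta y(\theta)-\int_0^\theta y]=\E[\varphi(\theta)y(\theta)]$ for bounded $y$. We call $D$ \emph{regular} if $\varphi$ is nondecreasing. In that case $\psi(u)=\varphi(\vartheta(u))$ almost everywhere.

\begin{lemma}\label{lem:iron}
(a) We have $\psi(u)\le\vartheta(u)$, and $\psi(u)\ge 2\vartheta(2u)-B$ for $u\le1/2$. In particular, $\psi(u)\to B$ as $u\to0$.

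(b) If $y\ge0$ is bounded and nondecreasing, then $\E[\theta y(\theta)-\int_0^\theta y]\le\E[\psi(u)y(\theta)]$. Equality holds if $y$ is a nondecreasing function of $\psi(u)$.
\end{lemma}
\begin{proof}
Call $u$ a contact point if $\bar\rho(u)=\rho(u)$. Both $0$ and $1$ are contact points, and $\bar\rho$ is affine near every point that is not one.

(a) By right-continuity we may take $u>0$. Let $u'\ge u$ be the first contact point. Concavity gives $\psi(u)\le\bar\rho(u')/u'=\vartheta(u')\le\vartheta(u)$. Since $\bar\rho(u)\le Bu$, it also gives $\psi(u)\ge(\bar\rho(2u)-\bar\rho(u))/u\ge2\vartheta(2u)-B$.

(b) Write $y=\int_0^\infty\mathbf 1\{y>\tau\}\,d\tau$. Up to a point, each set $\{y>\tau\}$ is an interval of quantiles $[0,p)$. For its indicator the two sides are $\rho(p)$ and $\bar\rho(p)$. If $y$ is a function of $\psi(u)$, then $p$ is a contact point.
\end{proof}

The \emph{score} of quantile $u$ under action $j$ is $Y_j(u)=\psi(u)\nu_j+w_j$, which is at most $g_j$. Let $Y^{(i)}$ be bidder $i$'s score under her chosen action. Define
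\begin{equation}\label{eq:V}
V_n=\sup\ \E\Big[\max_i\,(Y^{(i)})^+-\sum_i c_{a^{(i)}}\Big],
\end{equation}
where the supremum is over all profiles in which each action $a^{(i)}$ is a function of $u^{(i)}$ alone.

In a mechanism, let $X^{(i)}$ indicate that $i$ wins and let $U^{(i)}$ be her interim utility. Put $y^{(i)}(\theta)=\E[X^{(i)}\nu_{a^{(i)}}\mid\theta^{(i)}=\theta]$. Revenue is total surplus minus utilities, so
\begin{equation}\label{eq:rev}
\Rev=\sum_i\E\big[\theta^{(i)}y^{(i)}(\theta^{(i)})-U^{(i)}(\theta^{(i)})+X^{(i)}w_{a^{(i)}}-c_{a^{(i)}}\big].
\end{equation}

\begin{lemma}\label{lem:upper}
Every mechanism satisfies $\Rev\le\E\sum_i(X^{(i)}Y^{(i)}-c_{a^{(i)}})\le V_n$.
\end{lemma}
\begin{proof}
Fix a bidder. Type $\theta$ can copy both the message and the action of type $\hat\theta$, so $U(\theta)\ge U(\hat\theta)+(\theta-\hat\theta)y(\hat\theta)$. Hence $y$ is nondecreasing and $U(\theta)=U(0)+\int_0^\theta y$, with $U(0)\ge0$. The first inequality follows from \eqref{eq:rev} and Lemma~\ref{lem:iron}(b). For the second, note that $\sum_iX^{(i)}Y^{(i)}\le\max_i(Y^{(i)})^+$. Conditional on the seed and the bidders' private coins, each action is a function of that bidder's quantile.
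\end{proof}

For $\eta\in\mathbb R$ and $x\in[0,1]$, let
\[
H(\eta,x)=\max_j\{x(\eta\nu_j+w_j)-c_j\},
\]
and let $J(\eta,x)$ be the smallest maximizer. We have $J(\eta,0)=1$. For $x>0$, $J$ maximizes $\eta\nu_j+w_j-c_j/x$, where the advantage of a higher action increases in $\eta$ and in $x$. So $J$ is nondecreasing in both arguments. Also, $H(\cdot,x)$ is piecewise linear with slope $x\nu_{J(\eta,x)}$.

\begin{lemma}\label{lem:impl}
Take an allocation rule on reported types with nondecreasing interim winning probabilities $x^{(i)}$, and a nonincreasing function $h:[0,B]\to\mathbb R$. Give a winner who reported $\hat\theta$ the reward $\Omega(q)-h(\hat\theta)\vq(q)$. There are prices, paid only by the winner, under which it is an equilibrium to report truthfully and play $J(\theta-h(\theta),x^{(i)}(\theta))$, and $U^{(i)}(\theta)=\int_0^\theta y^{(i)}$. If $h=0$, the prices are nonnegative.
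\end{lemma}
\begin{proof}
Fix a bidder and put $\kappa(s,\hat\theta)=x(\hat\theta)\,\nu_{J(s-h(\hat\theta),x(\hat\theta))}$. This is nondecreasing in $\hat\theta$, and $y(s)=\kappa(s,s)$. Let $U(\theta)=\int_0^\theta y$, and charge the report $\hat\theta$ the expected amount
\[
P(\hat\theta)=H\big(\hat\theta-h(\hat\theta),x(\hat\theta)\big)-U(\hat\theta).
\]
This vanishes when $x(\hat\theta)=0$, so it can be collected as a price $P(\hat\theta)/x(\hat\theta)$ upon winning. Type $\theta$, reporting $\hat\theta$ and choosing her best action, obtains
\[
U(\hat\theta)+\int_{\hat\theta}^\theta\kappa(s,\hat\theta)\,ds\le U(\hat\theta)+\int_{\hat\theta}^\theta\kappa(s,s)\,ds=U(\theta).
\]
If $h=0$, then $U(\hat\theta)\le\int_0^{\hat\theta}\kappa(s,\hat\theta)\,ds$ gives $P(\hat\theta)\ge H(0,x(\hat\theta))\ge0$.
\end{proof}

The hazard rate is \emph{monotone} if $(1-D)/d$ is nonincreasing. The actions are \emph{distinguishable} if no $\mathbf s_j$ is a convex combination of the others. Two actions are always distinguishable.

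\begin{proposition}\label{prop:tight}
If the hazard rate is monotone or the actions are distinguishable, then $\OPT_n=V_n$ for every $n$.
\end{proposition}
The proof is in Appendix~\ref{app:tight}.

\section{Two Actions: Full Pass-Through against All Mechanisms}\label{sec:two}

\begin{theorem}[Optimality of Full Pass-Through]\label{thm:two}
Let $m=2$. Then $\OPT_n-\FPT_n\to0$ as $n\to\infty$. If $d$ is bounded away from zero near $B$, then $\OPT_n-\FPT_n=O(1/n)$.
\end{theorem}

\paragraph{The auction.}
Under full pass-through a bidder weighs an investment by her true type, while the auctioneer weighs it by her virtual type. She may therefore invest when he would prefer that she did not. Our auction removes the conflict by giving the bidders two roles. \emph{Primary} bidders compete above personalized cutoffs, and are meant to invest whenever they can win. \emph{Backup} bidders are served only if no primary bidder qualifies, and a lottery keeps their chances too low for investment to pay.

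\paragraph{No smaller reward factor works for all instances.}
Let $\Omega(q)=\omega q$ and $0\le t<\omega$, and choose $c$ with $B\Delta\nu+t(\mu_2-\mu_1)<c<G$. Under $T(q)=tq$ nobody invests in any auction, so the revenue is at most $g_1$. The second-price auction with full pass-through earns strictly more in the limit, by Theorem~\ref{thm:sym} below.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
For cutoffs $p\in[0,1]^N$, call bidder $i$ \emph{eligible} if $u^{(i)}<p^{(i)}$, and let
\[
W(p)=\E\Big[\max\big(\{g_1\}\cup\{Y_2(u^{(i)}):i\text{ eligible}\}\big)\Big]-c\sum_ip^{(i)} .
\]
This function is continuous. Let $W_N$ be its maximum.

A score under action $1$ is at most $g_1$, and $g_1>0$. Suppose we move the set of quantiles on which a bidder invests to an initial interval of the same measure. This keeps her expected cost. For each $y$, it weakly raises the probability that she invests and scores above $y$. Hence
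\begin{equation}\label{eq:W}
\OPT_n\le V_n\le W_n .
\end{equation}

\paragraph{Freeing a quarter of the bidders.}
Let $r=\lfloor n/4\rfloor$, $N=n-r$ and $\varepsilon=2G/(cn)$, with $n$ so large that $\varepsilon\le1/4$. A maximizer $p$ for $W_n$ satisfies $g_1\le W(p)\le g_2-c\sum_ip^{(i)}$, so $\sum_ip^{(i)}\le G/c$. Thus at least $n/2$ of its cutoffs are at most $\varepsilon$. Form $r$ disjoint pairs of these. One pair at a time, replace two bidders with cutoffs $p',p''$ by one bidder with cutoff $p'+p''$.

A replacement does not change the expected cost. Let $M$ be the maximum of $g_1$ and the scores of the eligible bidders outside the pair. The pair adds at most $(p'+p'')\E(g_2-M)^+$ to $\E M$. Its replacement adds at least $(p'+p'')\E(Y_2(2\varepsilon)-M)^+$. The loss is therefore at most $(p'+p'')\nu_2(B-\psi(2\varepsilon))$. Summing over the pairs and using Lemma~\ref{lem:iron}(a),
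\begin{equation}\label{eq:merge}
W_n-W_N\le\frac{2G\nu_2}{c}\big(B-\vartheta(4\varepsilon)\big).
\end{equation}

\paragraph{Primary bidders.}
Give $N$ bidders the cutoffs $p$ of a maximizer for $W_N$ with the smallest sum. Allocate the slot to the eligible bidder with the highest $Y_2$, breaking ties uniformly. Let $M^{(i)}$ be the maximum of $g_1$ and the scores of the eligible bidders other than $i$. As a function of $p^{(i)}$, the objective $W$ is a constant plus
\[
\int_0^{p^{(i)}}\big(\E(Y_2(u)-M^{(i)})^+-c\big)\,du .
\]
The integrand is nonincreasing and right-continuous. By the choice of $p$, quantile $u$ is eligible exactly when the integrand is positive. So the winning probability $x^{(i)}$ is a nondecreasing function of $\psi(u)$, and eligible scores exceed $g_1$.

An eligible type $\theta$ wins whenever $M^{(i)}<Y_2(u)$. Since $M^{(i)}\ge g_1$ and $\psi(u)\le\theta\le B$,
\[
c<\E(Y_2(u)-M^{(i)})^+\le x^{(i)}(\theta)\,(Y_2(u)-g_1)\le x^{(i)}(\theta)\,(\theta\Delta\nu+\Delta w).
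\]
Thus $J(\theta,x^{(i)}(\theta))=2$ for eligible types. The other types have $x^{(i)}=0$ and $J=1$.

\paragraph{Backup bidders.}
Let $L=\lceil G/c\rceil$ and $k=\lfloor r/L\rfloor$, with $n$ so large that $k\ge2$. Form $L$ groups of size $k$ from the other $r$ bidders and exclude any who remain. If no primary bidder is eligible, draw a group uniformly and give the slot to its highest reported type. The draw is not revealed in advance. A backup bidder's winning probability $x(\theta)$ is nondecreasing and at most $1/L$. So $x(\theta)(\theta\Delta\nu+\Delta w)\le G/L\le c$, and $J=1$.

\paragraph{Revenue.}
Implement this allocation by Lemma~\ref{lem:impl} with $h=0$, so that the contract is $T=\Omega$. Let $\pi$ be the probability that no primary bidder is eligible. By the equality case of Lemma~\ref{lem:iron}(b), the primary bidders contribute to \eqref{eq:rev} the amount
\[
\sum_i\E[X^{(i)}Y_2(u^{(i)})]-c\sum_ip^{(i)}=W_N-\pi g_1 .
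\]
Let $\theta_{2:k}$ be the second-highest of $k$ types. Each member of a group has $y=(\pi/L)\nu_1D^{k-1}$, so the backup bidders contribute $\pi(\nu_1\E\theta_{2:k}+w_1)$. Together with \eqref{eq:W} and \eqref{eq:merge}, this gives
\[
\OPT_n-\FPT_n\le\frac{2G\nu_2}{c}\Big(B-\vartheta\Big(\frac{8G}{cn}\Big)\Big)+\nu_1\,\E[B-\theta_{2:k}] .
\]
Both terms tend to zero. If $d$ is bounded away from zero near $B$, then $B-\vartheta(u)=O(u)$ on $[0,1]$. The quantile of $\theta_{2:k}$ has mean $2/(k+1)$, so both terms are $O(1/n)$.
\end{proof}

\section{Second-Price Auction: When It Is Optimal}\label{sec:spa}
We now allow any $m$ and attach $T=\Omega$ to the second-price auction without a reserve.

\subsection{Equilibrium and Comparison with Symmetric Mechanisms}
The next proposition extends the symmetric equilibrium of \citet{bu} to nonlinear $\Omega$.

\begin{proposition}\label{prop:spa}
Let $x(\theta)=D(\theta)^{n-1}$. It is an equilibrium for each type $\theta$ to play $a(\theta)=J(\theta,x(\theta))$ and bid $b(\theta)=\theta\nu_{a(\theta)}+w_{a(\theta)}$. The interim utility is $U(\theta)=\int_0^\theta x\nu_a$.
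\end{proposition}
\begin{proof}
The bid $b$ is strictly increasing. Up to null events, any bid therefore beats exactly the types below some $\hat\theta$. It wins with probability $x(\hat\theta)$ and pays $\int_0^{\hat\theta}b\,dx$ in expectation. The function $H(\theta,x(\theta))$ is a maximum of finitely many absolutely continuous functions. It vanishes at $0$ and has derivative $x\nu_a+bx'$ almost everywhere. So the expected payment equals $H(\hat\theta,x(\hat\theta))-U(\hat\theta)$. This is the payment in the proof of Lemma~\ref{lem:impl} with $h=0$, and that proof rules out every joint deviation in the bid and the action.
\end{proof}

Let $\SPA_n$ be the revenue of this equilibrium, and put
\[
R_\infty=\int_0^1\max_j\Big\{g_j-\frac{c_j}{\lambda}\Big\}\,d\lambda .
\]
For linear $\Omega$, \citet[proof of Theorem~B.3]{bu} showed that $\SPA_n\to R_\infty$. We use their change of variables.

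\begin{theorem}[Optimality among Symmetric Mechanisms]\label{thm:sym}
Both $\SPA_n$ and $\SYM_n$ converge to $R_\infty$. If $D$ is regular and $d$ is bounded away from zero near $B$, then $\SYM_n-\SPA_n=O(n^{-2})$. The difference is $\Theta(n^{-2})$ for uniform types on $[0,1]$ and two actions with $G>c$.
\end{theorem}
\begin{proof}
Substituting $\lambda=D(\theta)^{n-1}$ and using bounded convergence, the total surplus in the auction is
\begin{equation}\label{eq:lambda}
n\E H(\theta,x(\theta))=\int_0^1\frac{n\lambda^{1/(n-1)}}{n-1}\cdot\frac{H\big(D^{-1}(\lambda^{1/(n-1)}),\lambda\big)}{\lambda}\,d\lambda\ \longrightarrow\ \int_0^1\frac{H(B,\lambda)}{\lambda}\,d\lambda=R_\infty .
\end{equation}
The bidders' total utility is at most $\nu_m\,n\E\int_0^\theta x$. This is $\nu_m$ times the expected difference between the two highest types, which tends to zero. Hence $\SPA_n\to R_\infty$.

In a symmetric mechanism the scores are i.i.d. Let $r$ be a bidder's quantile in the score distribution, counted from the top, with ties broken by an independent coin. Then $r$ is uniform on $[0,1]$, and the bidder with the smallest $r$ has a highest score. By Lemma~\ref{lem:upper},
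\begin{equation}\label{eq:sym}
\Rev\le n\E\big[(1-r)^{n-1}Y^+-c_a\big]\le n\E\big[H(\psi(u),(1-r)^{n-1})^+\big].
\end{equation}
The last expression is at most $n\int_0^1H(B,(1-r)^{n-1})\,dr$, which tends to $R_\infty$ as in \eqref{eq:lambda}. Since $\SPA_n\le\SYM_n$, the first claim follows. The rates are proved in Appendix~\ref{app:rate}.
\end{proof}

\subsection{Comparison with All Mechanisms}
Let $\cK=\{z\in\mathbb R^{m-1}:z_1\ge\dots\ge z_{m-1}\ge0\}$. For $z\in\cK$, define
\begin{align*}
C(z)&=\sum_{k=1}^{m-1}\big(G_k(1-e^{-z_k})-\delta_kz_k\big),\\
\Pi(z)&=\int_0^1\max_j\Big\{\sum_{k=1}^{m-1}e^{-z_k}\min\big\{(Y_j(u)-g_k)^+,G_k\big\}-c_j\Big\}\,du .
\end{align*}

\begin{theorem}[Criterion for Optimality among All Mechanisms]\label{thm:criterion}
Consider the condition
\begin{equation}\label{eq:star}
g_1+C(z)+\Pi(z)\le R_\infty\qquad\text{for all }z\in\cK. \tag{$\star$}
\end{equation}
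\begin{itemize}
\item If \eqref{eq:star} holds, then $\OPT_n\le R_\infty$ for every $n$, and $\OPT_n-\SPA_n\to0$.
\item If \eqref{eq:star} fails, and the hazard rate is monotone or the actions are distinguishable, then $\liminf_n(\OPT_n-\SPA_n)>0$.
\end{itemize}
\end{theorem}

\begin{corollary}[Closed Form for Two Actions]\label{cor:two}
Let $m=2$. Then $\OPT_n-\SPA_n\to0$ if and only if
\begin{equation}\label{eq:closed}
p\,\big(G-\nu_2(B-\vartheta(p))\big)\le\int_0^p\max\{Ge^{-u},c\}\,du\qquad\text{for all }p\in[0,1].
\end{equation}
If $d$ is nondecreasing and continuous at $B$, this holds if and only if $G\le c$ or $G\,d(B)\le2\nu_2$.
\end{corollary}

We comment on these statements before giving the proofs.

\paragraph{Meaning of the condition.}
Think of a large crowd in which a Poisson number of near-top types, with mean $z_k$, play an action above $k$. Its virtual surplus is $g_1+C(z)$. The term $\Pi(z)$ is the most that one more bidder, with an action rule of her own, can add. So \eqref{eq:star} tests only one specially treated bidder. The content of the theorem is that this test controls every mechanism.

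\paragraph{Both outcomes occur.}
For uniform types on $[0,1]$ and $\Omega(q)=\omega q$, the inequality $G\,d(B)\le2\nu_2$ reads $\omega(\mu_2-\mu_1)\le\nu_1+\nu_2$. The loss beyond this threshold can be arbitrarily large. For $G>c$ we have $R_\infty=g_2-c-c\ln(G/c)$. If $\Delta w>c$, the auctioneer can instead offer the slot and the contract $\Omega$ to one bidder at the price $w_2-c$, and every type accepts and invests. The limiting loss of the second-price auction is thus at least $c\ln(G/c)-B\nu_2$, which is unbounded in $\omega$.

\medskip
The main step in the proof is an inequality for the value of an optimally chosen crowd. For $\sigma\in\cK$, let
\[
f(\sigma)=\sum_kG_k(1-e^{-\sigma_k}),\qquad \Phi(\sigma)=\sup_{z\in\cK}\{f(\sigma+z)-\delta\cdot z\}.
\]

\begin{lemma}[Exchange Lemma]\label{lem:exchange}
For all $\sigma,\sigma'\in\cK$, we have $\Phi(\sigma+\sigma')+\Phi(0)\le\Phi(\sigma)+\Phi(\sigma')$.
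\end{lemma}
\begin{proof}
Fix $z,\hat z\in\cK$, and append an $m$th coordinate equal to zero to every vector. Put $Z=z+\hat z$, $\alpha=\hat z-\sigma$, $\beta=z+\sigma'$ and $\ell_k=\min\{\alpha_k,\beta_k\}$. Define
\[
z'_k=\max_{1\le l\le m}\{\ell_l-(Z_l-Z_k)^+\},\qquad z''_k=Z_k-z'_k=\min_{1\le l\le m}\{\max\{Z_k,Z_l\}-\ell_l\}.
\]
Since $Z$ is nonincreasing, so are $z'$ and $z''$.

We claim that $z'_k$ lies between $\alpha_k$ and $\beta_k$. The term $l=k$ gives $z'_k\ge\ell_k$. A term with $l\ge k$ equals $\ell_l\le\beta_l\le\beta_k$. A term with $l<k$ is at most
\[
\alpha_l-Z_l+Z_k=Z_k-\sigma_l-z_l\le Z_k-\sigma_k-z_k=\alpha_k .
\]
This proves the claim. For $k=m$ it gives $z'_m=z''_m=0$, so $z',z''\in\cK$.

By the claim, $\sigma_k+z'_k$ lies between $\hat z_k$ and $\sigma_k+\sigma'_k+z_k$. These last two numbers have the same sum as $\sigma_k+z'_k$ and $\sigma'_k+z''_k$. Concavity of $1-e^{-s}$ now gives
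\[
f(\sigma+\sigma'+z)+f(\hat z)\le f(\sigma+z')+f(\sigma'+z'').
\]
Subtract $\delta\cdot(z+\hat z)=\delta\cdot(z'+z'')$. The right side becomes at most $\Phi(\sigma)+\Phi(\sigma')$. Taking the supremum over $z$ and $\hat z$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
For $z\in\cK$, let $j(\lambda)$ be the step function that exceeds $k$ exactly when $\lambda>e^{-z_k}$. Then
\[
\int_0^1\Big(g_{j(\lambda)}-\frac{c_{j(\lambda)}}{\lambda}\Big)d\lambda=g_1+\sum_k\int_{e^{-z_k}}^1\Big(G_k-\frac{\delta_k}{\lambda}\Big)d\lambda=g_1+C(z).
\]
The pointwise maximizer $J(B,\lambda)$ is nondecreasing and equals $1$ near $\lambda=0$, so it has this form almost everywhere. Hence
\begin{equation}\label{eq:R}
R_\infty=g_1+\max_{z\in\cK}C(z)=g_1+\Phi(0).
\end{equation}

\paragraph{The condition is sufficient.}
Fix a profile in \eqref{eq:V}, and let $F^{(i)}$ be the distribution function of $Y^{(i)}$. Switching every bidder to action $1$ on a set of measure $\varepsilon$ changes the objective by at most $n\varepsilon(g_m+c_m)$. We may therefore assume $F^{(i)}(g_1)>0$. Define $\sigma^{(i)}$ by
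\[
e^{-\sigma^{(i)}_k}=\frac1{G_k}\int_{g_k}^{g_{k+1}}F^{(i)}(y)\,dy .
\]
Since $F^{(i)}$ is nondecreasing, $\sigma^{(i)}\in\cK$. By Chebyshev's integral inequality, the average of a product of nonnegative nondecreasing functions over an interval is at least the product of their averages. Applying this on each $[g_k,g_{k+1}]$ gives
\[
\E\max_i(Y^{(i)})^+\le g_1+\int_{g_1}^{g_m}\Big(1-\prod_iF^{(i)}(y)\Big)dy\le g_1+f\Big(\sum_i\sigma^{(i)}\Big)\le g_1+\Phi\Big(\sum_i\sigma^{(i)}\Big).
\]
By repeated use of Lemma~\ref{lem:exchange} and by \eqref{eq:R}, the objective in \eqref{eq:V} is at most
\begin{equation}\label{eq:split}
R_\infty+\sum_i\big(\Phi(\sigma^{(i)})-\E c_{a^{(i)}}-\Phi(0)\big).
\end{equation}

Now $G_k(1-e^{-\sigma^{(i)}_k})=\E\min\{(Y^{(i)}-g_k)^+,G_k\}$. So for every $z\in\cK$,
\[
f(\sigma^{(i)}+z)-\delta\cdot z-\E c_{a^{(i)}}=C(z)+\sum_ke^{-z_k}G_k\big(1-e^{-\sigma_k^{(i)}}\big)-\E c_{a^{(i)}}\le C(z)+\Pi(z).
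\]
Under \eqref{eq:star} this is at most $\Phi(0)$, so every summand in \eqref{eq:split} is nonpositive. Thus $\SPA_n\le\OPT_n\le V_n\le R_\infty$, and $\SPA_n\to R_\infty$ by Theorem~\ref{thm:sym}.

\paragraph{The condition is necessary.}
Let $z$ violate \eqref{eq:star}. In \eqref{eq:V}, let bidder $1$ play the maximizing action in the definition of $\Pi(z)$. Let each other bidder play an action above $k$ exactly when her quantile is below $z_k/n$. The total expected cost of these other bidders tends to $\delta\cdot z$.

Let $M_n$ be their highest score, and recall that $\psi(u)\to B$ as $u\to0$. For $y<g_1$, all quantiles in a fixed neighborhood of $0$ score above $y$, so $\Pr[M_n\le y]\to0$. For $y\in(g_k,g_{k+1})$ and large $n$, one of these bidders scores above $y$ exactly when her action is above $k$. So $\Pr[M_n\le y]=(1-z_k/n)^{n-1}\to e^{-z_k}$. By bounded convergence,
\[
\E\max_i(Y^{(i)})^+\longrightarrow g_1+\sum_k\int_{g_k}^{g_{k+1}}\big(1-e^{-z_k}F^{(1)}(y)\big)\,dy .
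\]
After subtracting the costs, the objective tends to $g_1+C(z)+\Pi(z)>R_\infty$. Proposition~\ref{prop:tight} and Theorem~\ref{thm:sym} complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Two actions are distinguishable, so it suffices to show that \eqref{eq:star} and \eqref{eq:closed} are equivalent. The left side of \eqref{eq:closed} is $A(p)=\nu_2\rho(p)+p(w_2-g_1)$. Since $\psi$ is nonincreasing,
\[
\Pi(z)=\int_0^1\big(e^{-z}(Y_2(u)-g_1)-c\big)^+du=\max_{p\in[0,1]}\big\{e^{-z}\big(\nu_2\bar\rho(p)+p(w_2-g_1)\big)-cp\big\}.
\]
A function and its least concave majorant have the same maximum, so $\Pi(z)=\max_p\{e^{-z}A(p)-cp\}$.

If $G\le c$, then $A(p)\le cp$ and $\Pi=0$, and both conditions hold. Let $G>c$ and $s=\ln(G/c)$. Then $\max C=G-c-cs$, and \eqref{eq:star} becomes
\[
A(p)\le G+ce^{z}(z+p-s-1)\qquad\text{for all }z\ge0,\ p\in[0,1].
\]
The right side is smallest at $z=(s-p)^+$. Its value there is $G(1-e^{-p})$ for $p\le s$, and $G-c+c(p-s)$ for $p\ge s$. This is the integral in \eqref{eq:closed}.

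Finally, let $G>c$ and let $d$ be nondecreasing and continuous at $B$. Then $B-\vartheta(p)\ge p/d(B)$, and the ratio of the two sides tends to $1$ as $p\to0$. If $G\,d(B)\le2\nu_2$, then $A(p)\le G(p-p^2/2)\le G(1-e^{-p})$, so \eqref{eq:closed} holds. Otherwise $A(p)=Gp-\nu_2p^2/d(B)+o(p^2)$ exceeds $G(1-e^{-p})$ for small $p>0$, and \eqref{eq:closed} fails.
\end{proof}

\section{Three Actions: Linear Contracts Can Fail}\label{sec:three}

\begin{theorem}\label{thm:three}
There is an instance with three actions, uniform types on $[0,1]$ and $\Omega(q)=q$ in which, for every $n$,
\[
\FPT_n\le\LIN_n<3.16\qquad\text{and}\qquad\OPT_n\ge3.25 .
\]
\end{theorem}
\begin{proof}
The three actions yield the deterministic qualities $(q_1,q_2,q_3)=(0,1003,1004)$. Let $(\nu_1,\nu_2,\nu_3)=(1,2,3)$ and $(c_1,c_2,c_3)=(0,1000,1001)$. The virtual value is $2\theta-1$. Score minus cost is therefore $2\theta-1$, $4\theta+1$ and $6\theta$ under the three actions. Let one bidder choose the better of actions $2$ and $3$, and let the others play action $1$. By Proposition~\ref{prop:tight}, $\OPT_n\ge\E\max\{4\theta+1,6\theta\}=13/4$.

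Since $\Omega$ is linear, $\FPT_n\le\LIN_n$. Consider any mechanism whose payments are affine in $q$.

\paragraph{Action $2$ is hard to induce.}
Fix a bidder's type, signal and message, and let $x$ be her conditional winning probability. Up to a term independent of $j$, her payoff from action $j$ is $x\theta\nu_j+\tau q_j-c_j$ for some real $\tau$. Action $2$ is optimal only if $x\theta+1003\tau\ge1000$ and $x\theta+\tau\le1$. These imply $x\theta\le3/1002$. Let $I$ be the set of bidders who play action $2$ or $3$. Then
\[
\E\sum_i4\theta^{(i)}X^{(i)}\mathbf 1\{a^{(i)}=2\}\le0.012\,\E|I|\le0.012\big(1+\E(|I|-1)^+\big).
\]
Put $\gamma(\theta)=(6\theta-1)^+$, and let a maximum over the empty set be $0$. In every realization,
\[
\sum_i(X^{(i)}Y^{(i)}-c_{a^{(i)}})\le1+\max_{i\in I}\gamma(\theta^{(i)})+\sum_i4\theta^{(i)}X^{(i)}\mathbf 1\{a^{(i)}=2\}-1000(|I|-1)^+ .
\]
Lemma~\ref{lem:upper} now gives
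\begin{equation}\label{eq:three}
\Rev\le1.012+\E\Big[\max_{i\in I}\gamma(\theta^{(i)})-999\,(|I|-1)^+\Big].
\end{equation}

\paragraph{Competition does not repair the loss.}
Condition on the seed and the private coins, so that the bidders belong to $I$ independently. Let bidder $1$ be the most likely member, and let $\pi$ be the probability that $I$ contains another bidder. Since $\E\gamma=25/12$ and $\gamma\le5$, the expected maximum in \eqref{eq:three} is at most $25/12+5\pi$.

We claim that $\Pr[|I|\ge2]\ge\pi^2/9$. This is clear if $\Pr[1\in I]\ge\pi/3$. Otherwise every membership probability is below $\pi/3$. Take the shortest initial segment of $2,\dots,n$ that meets $I$ with probability at least $\pi/3$. It does so with probability less than $2\pi/3$. The rest of $2,\dots,n$ then meets $I$ with probability at least $\pi/3$, and the claim follows from independence.

Hence $\Rev\le1.012+25/12+\max_\pi(5\pi-111\pi^2)=1.012+25/12+25/444<3.16$.
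\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}
With i.i.d.\ bounded types, the second-price auction with full pass-through is asymptotically optimal among symmetric mechanisms, whatever contracts they use. When asymmetric mechanisms are allowed, the auction and the contract have to be judged separately. With two actions the contract remains asymptotically optimal, and the auction does so exactly under \eqref{eq:closed}. With three actions the contract can fail too.

We have not shown that \eqref{eq:star} is necessary when the hazard rate is not monotone and the actions are not distinguishable. In that case the hidden actions may prevent the auctioneer from attaining $V_n$. It would also be useful to characterize the instances with three or more actions in which full pass-through is asymptotically optimal for some auction. Correlated types, and guarantees that hold in every equilibrium, remain open.

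\begin{thebibliography}{99}
\bibitem[Andreyanov et~al.(2024)]{aks24} P.~Andreyanov, I.~Krasikov, and A.~Suzdaltsev. Scoring and favoritism in optimal procurement design. arXiv:2411.12714, 2024.
\bibitem[Andreyanov et~al.(2026)]{aks26} P.~Andreyanov, I.~Krasikov, and A.~Suzdaltsev. Reduced forms: Feasibility, extremality, optimality. arXiv:2602.17812, 2026.
\bibitem[Bernhardt et~al.(2020)]{bls} D.~Bernhardt, T.~Liu, and T.~Sogo. Costly auction entry, royalty payments, and the optimality of asymmetric designs. \emph{Journal of Economic Theory}, 188, 2020.
\bibitem[Bu et~al.(2026)]{bu} X.~Bu, J.~Jin, J.~Ke, P.~Lu, B.~Tao, X.~Yan, C.~Yang, H.~Yang, and Z.~Zhu. Auctions with contract design. arXiv:2607.13795, 2026.
\bibitem[Bulow and Roberts(1989)]{br} J.~Bulow and J.~Roberts. The simple economics of optimal auctions. \emph{Journal of Political Economy}, 97(5), 1989.
\bibitem[Celik and Yilankaya(2009)]{cy} G.~Celik and O.~Yilankaya. Optimal auctions with simultaneous and costly participation. \emph{The B.E. Journal of Theoretical Economics}, 9(1), 2009.
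\bibitem[D\"utting et~al.(2019)]{drt} P.~D\"utting, T.~Roughgarden, and I.~Talgam-Cohen. Simple versus optimal contracts. In \emph{ACM Conference on Economics and Computation}, 2019.
\bibitem[Gershkov et~al.(2021)]{gmsz} A.~Gershkov, B.~Moldovanu, P.~Strack, and M.~Zhang. A theory of auctions with endogenous valuations. \emph{Journal of Political Economy}, 129(4), 2021.
\bibitem[Hermalin and Katz(1991)]{hk} B.~Hermalin and M.~Katz. Moral hazard and verifiability: The effects of renegotiation in agency. \emph{Econometrica}, 59(6), 1991.
\bibitem[Laffont and Tirole(1987)]{lt} J.-J.~Laffont and J.~Tirole. Auctioning incentive contracts. \emph{Journal of Political Economy}, 95(5), 1987.
\bibitem[McAfee and McMillan(1987)]{mm} R.~P.~McAfee and J.~McMillan. Competition for agency contracts. \emph{RAND Journal of Economics}, 18(2), 1987.
\bibitem[Murota(2003)]{murota} K.~Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.
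\bibitem[Myerson(1981)]{myerson} R.~Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1), 1981.
\bibitem[Tchen(1980)]{tchen} A.~Tchen. Inequalities for distributions with given marginals. \emph{Annals of Probability}, 8(4), 1980.
\bibitem[Wang et~al.(2026)]{wwx} D.~Wang, R.~Wang, and X.~Xu. Optimal linear-payment auction design with aftermarket collaboration. arXiv:2604.17923, 2026.
\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:tight}}\label{app:tight}
By Lemma~\ref{lem:upper}, it suffices to take any profile in \eqref{eq:V} and find a mechanism that earns at least its objective value.

\paragraph{Making the profile monotone.}
Treat the bidders one at a time. Let $M$ be the maximum of $0$ and the other bidders' current scores, and put $\Lambda(y)=\E(y-M)^+$. This function is convex and nondecreasing. Let $j(\eta)$ be the smallest maximizer of $\Lambda(\eta\nu_j+w_j)-c_j$, and give the bidder the rule $u\mapsto j(\psi(u))$. The objective does not decrease.

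If $l<j=j(\eta)$, then
\[
\Lambda(\eta\nu_j+w_j)-\Lambda(\eta\nu_l+w_l)>c_j-c_l>0 .
\]
So action $j$ has the higher score at $\eta$. Raising $\eta$ raises both the lower score and the gap between the scores, which preserves the inequality. Hence $j(\eta)$ is nondecreasing. The resulting score is nondecreasing too, because the chosen action outscores all lower actions.

After all bidders have been treated, allocate the slot to the highest positive score, breaking ties uniformly. Then $x^{(i)}$ and $a^{(i)}$ are nondecreasing functions of $\psi(u^{(i)})$, and the objective equals
\begin{equation}\label{eq:obj}
\sum_i\E[x^{(i)}Y^{(i)}-c_{a^{(i)}}].
\end{equation}

\paragraph{Monotone hazard rate.}
Apply Lemma~\ref{lem:impl} to this allocation with $h=(1-D)/d$. By \eqref{eq:rev}, the revenue is $\sum_i\E H(\varphi(\theta^{(i)}),x^{(i)}(\theta^{(i)}))$. Since $D$ is regular, this is at least \eqref{eq:obj}.

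\paragraph{Distinguishable actions.}
Keep the allocation rule, and reset the action to $1$ wherever $x^{(i)}=0$. This does not decrease \eqref{eq:obj}. Separation in the finite-dimensional span of the $\mathbf s_j$ gives bounded functions $\chi_j$ on $Q$ with mean $0$ under $\mathbf s_j$ and mean at most $-1$ under every other $\mathbf s_l$.

Fix a bidder and let $y=x\nu_a$, a nondecreasing function of $\psi(u)$. She pays nothing if she loses. If she reports $\hat\theta$ with $x(\hat\theta)>0$ and wins, her net payment is
\[
\frac1{x(\hat\theta)}\Big(\hat\theta y(\hat\theta)-\int_0^{\hat\theta}y-c_{a(\hat\theta)}-(c_m+B\nu_m)\chi_{a(\hat\theta)}(q)\Big).
\]
After such a report, any action other than $a(\hat\theta)$ raises her expected payment by at least $c_m+B\nu_m$, which bounds her gain from the change. If $x(\hat\theta)=0$, then $a(\hat\theta)=1$ is again optimal. So type $\theta$ obtains $(\theta-\hat\theta)y(\hat\theta)+\int_0^{\hat\theta}y$ from the report $\hat\theta$, and this is largest at $\hat\theta=\theta$. By \eqref{eq:rev} and the equality case of Lemma~\ref{lem:iron}(b), the revenue equals \eqref{eq:obj}.\qed

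\section{Omitted Details in Sect.~\ref{sec:spa}}
\subsection{The Rates in Theorem~\ref{thm:sym}}\label{app:rate}

\paragraph{Upper bound.}
The slope of $H(\eta,x)^+$ in $\eta$ is $x\nu_{J(\eta,x)}\mathbf 1\{H(\eta,x)>0\}$, which is nondecreasing in $x$. So $H^+$ is supermodular. It is also bounded and continuous on $(-\infty,B]\times[0,1]$. Among all couplings of two given marginals, the comonotone one maximizes the expectation of such a function \citep{tchen}. Writing $x_u=(1-u)^{n-1}$, we obtain from \eqref{eq:sym}
\[
\SYM_n\le S_n:=n\int_0^1H(\psi(u),x_u)^+\,du .
\]
For regular $D$, \eqref{eq:rev} gives $\SPA_n=n\int_0^1(x_uY_l(u)-c_l)\,du$, where $l=J(\vartheta(u),x_u)$. Let $\mathcal E(u)$ be the difference between the two integrands, and let $j=J(\psi(u),x_u)\le l$.

By the density assumption and Lemma~\ref{lem:iron}(a), there is $u_0>0$ such that $\psi(u)>0$ and $B-\psi(u)=O(u)$ on $[0,u_0]$. For $u>u_0$ and large $n$, we have $j=l=1$ and $\mathcal E(u)\le x_{u_0}\nu_1|\psi(u)|$. This range contributes an exponentially small amount.

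For $u\le u_0$, we have $\mathcal E(u)=0$ unless $j<l$. In that case
\[
x_u\big(\psi(u)(\nu_l-\nu_j)+w_l-w_j\big)\le c_l-c_j<x_u\big(\vartheta(u)(\nu_l-\nu_j)+w_l-w_j\big),
\]
and $\mathcal E(u)$ is the slack in the first inequality. So $\mathcal E(u)\le\nu_m(B-\psi(u))=O(u)$. Put $\lambda_{jl}=(c_l-c_j)/(g_l-g_j)>0$. The second inequality gives $x_u>\lambda_{jl}$, and hence $u=O(1/n)$. The first then gives $x_u\le\lambda_{jl}+O(1/n)$.

Where $x_u>\lambda_{jl}$, we have $|dx_u/du|\ge(n-1)\lambda_{jl}$. So for each pair $j<l$ these quantiles have measure $O(n^{-2})$, and $\mathcal E=O(1/n)$ on them. Therefore $S_n-\SPA_n=n\int_0^1\mathcal E=O(n^{-2})$.

\paragraph{Tightness.}
Take uniform types on $[0,1]$ and two actions with $G>c$. Let $\Gamma(\theta)=(2\theta-1)\Delta\nu+\Delta w$ be the gap between the two scores of type $\theta$. Define $\theta^\circ<\theta^*$ by
\[
(\theta^\circ)^{n-1}(\theta^\circ\Delta\nu+\Delta w)=c,\qquad(\theta^*)^{n-1}\Gamma(\theta^*)=c .
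\]
Both are $1-\Theta(1/n)$. Allocate the slot to the highest type $\theta$, provided that $(2\theta-1)\nu_1+w_1\ge0$, and apply Lemma~\ref{lem:impl} with $h(\theta)=1-\theta$. For large $n$, bidders invest exactly above $\theta^*$ and the revenue is $S_n$. Thus $\SYM_n=S_n$.

In the second-price auction, bidders invest above $\theta^\circ$. At types in $(\theta^\circ,\theta^*)$, the difference $\mathcal E$ equals $c-\theta^{n-1}\Gamma(\theta)$. At $\theta^\circ$ this is $(\theta^\circ)^{n-1}(1-\theta^\circ)\Delta\nu=\Theta(1/n)$, and its derivative is $O(n)$. So it stays above half of that value on an interval of length $\Theta(n^{-2})$. Since $\mathcal E\ge0$ everywhere, $S_n-\SPA_n=\Theta(n^{-2})$.\qed

\subsection{Asymptotic Optimality without Exact Optimality}\label{app:finite}
Keep the uniform two-action setting with $G>c$, and suppose $\Delta\nu<\Delta w\le\nu_1+\nu_2$. Corollary~\ref{cor:two} gives $\OPT_n-\SPA_n\to0$. We show that nevertheless $\OPT_n>\SYM_n$ for all large $n$, by moving two cutoffs apart in the manner of \citet{cy}.

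Fix a large $n$. Let $v(\theta_1,\theta_2)$ be the objective in \eqref{eq:V} when two bidders invest above the types $\theta_1$ and $\theta_2$, and the rest invest above $\theta^*$. Then $v(\theta^*,\theta^*)=\SYM_n$. The partial derivative in $\theta_1$ is $c-\int F(y)\,dy$. Here $F$ is the distribution function of the highest competing score, and the integral is over the interval of length $\Gamma(\theta_1)$ between the two scores of type $\theta_1$.

If both cutoffs are within $\varepsilon$ of $\theta^*$, then $F=\theta_2(\theta^*)^{n-2}$ on this interval, except on a set of length $O(\varepsilon)$ where it differs by $O(\varepsilon)$. The same holds with the two bidders exchanged. Hence
\begin{align*}
\frac{d}{d\varepsilon}v(\theta^*-\varepsilon,\theta^*+\varepsilon)
&=(\theta^*)^{n-2}\big[(\theta^*+\varepsilon)\Gamma(\theta^*-\varepsilon)-(\theta^*-\varepsilon)\Gamma(\theta^*+\varepsilon)\big]+O(\varepsilon^2)\\
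&=2\varepsilon(\theta^*)^{n-2}(\Delta w-\Delta\nu)+O(\varepsilon^2).
\end{align*}
This is positive for small $\varepsilon>0$. By Proposition~\ref{prop:tight}, $\OPT_n=V_n>\SYM_n$.

\end{document}
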